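# Symmetry of Guard-Free Loops with Dominant Exp-Trig Updates Is Decidable under Schanuel's Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations of physical systems iterate assignments built from arithmetic, exp, sin and cos. We study the symmetry triples of Mehta and Hsu for such programs over the reals, under two restrictions: control flow is nondeterministic, and every update is *dominant* (its Jacobian has full row rank somewhere). Ordinary Hoare triples are undecidable for this class. We prove that every valid symmetry triple nevertheless has a finite proof. Its loop invariants are actions of finite extensions of the given group on finitely many functions of the state. As a result, validity is Turing equivalent to testing a constant expression for zero, and so it is decidable under Schanuel's conjecture. Program equivalence is decidable in the same sense. The main ingredient is a finite generation theorem for exponential fields, which replaces Hilbert's basis theorem in a setting where chains of equations do not terminate.

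## 1 Introduction

The laws of a physical system often look the same after a translation, a rotation or a reflection, and a faithful simulation should inherit these symmetries. Such simulations are usually short loops. Their bodies, however, call sines, cosines and exponentials, and each iteration nests these functions more deeply. In this work, we ask whether an algorithm can decide that such a loop has a given symmetry for every number of iterations.

*Prior work.* Mehta and Hsu [12] introduced a Hoare logic whose assertions are group actions, and used it to verify models of cars and fluid flows. They left completeness open. Their loop rules need an invariant from the user, and their verifier does not treat loops.

For polynomial programs with nondeterministic control flow, equational properties are decidable [4, 14]. The algorithms accumulate equations until Hilbert's basis theorem stops them. Clemente et al. [5] treat rational recurrences with symbolic initial values by a chain condition on subfields. Both chain conditions fail once the sine is available. Indeed, iterated trigonometric maps can simulate Turing machines [9].

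*Our work.* We show that symmetry escapes this undecidability. We consider control-flow graphs without guards, whose edges carry dominant maps built from $+,-,\times,/,\exp,\sin,\cos$. An assignment $x:=f(x,\vec y)$ is dominant as soon as $f$ really depends on $x$, so it need not be injective. A symmetry triple concerns all input states, and dominant updates never confine a run to a thin set of states on which a machine could be encoded.

For this class, we prove that group actions are complete as loop invariants, provided that the proof may change coordinates and enlarge the group by a finite kernel. This result is unconditional. It reduces validity to the *zero test*: deciding whether an expression without variables, such as $\sin(e^{\pi})-1/3$, equals zero. No algorithm can avoid this test, since it is already needed for one assignment.

The zero test is decidable under Schanuel's conjecture [16]. OpenAI announced a proof of that conjecture in December 2026 (see [11, Remark 1]). We have not checked that proof, and we keep the conjecture as an explicit hypothesis. It is used only for the zero test.

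*Outline.* Section 2 gives an overview, and Section 3 fixes the model. Our contributions follow.

1. We prove a finite generation theorem for arbitrary families of partial symmetries of a field of exponential-rational functions (Section 4).
2. For guard-free dominant programs, we prove completeness of group-action invariants and decidability relative to the zero test. We also show that one non-dominant initialization makes validity undecidable (Section 5).
3. For the same class, and relative to the same test, we decide program equivalence and preservation of differential forms (Section 6).

Sections 7 and 8 discuss related work and open problems. The longer proofs are in the appendices.

## 2 Technical Overview

We illustrate the difficulties with three loops. Each runs an arbitrary number of times, and the property to prove is that its output is invariant.

### 2.1 Unrolling Does Not Converge

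**Example 2.1.** Repeat $x:=x/2$, then return $\sin x$. The translation $x\mapsto x+2^{k+1}\pi$ preserves the output for up to $k$ iterations, and changes it at iteration $k+1$. Hence the sets of input pairs that agree for up to $k$ iterations form an infinite, strictly descending chain.

### 2.2 Two Ways to Repair an Invariant

**Example 2.2.** Repeat $x:=3x$, then return $\sin x$. Let $S_2$ act by $x\mapsto\pi-x$. The transformer $\mathsf{POST}$ of [12] conjugates an action by the loop body. Here it produces infinitely many actions $x\mapsto 3^k\pi-x$.

A change of coordinates collapses them. Put $q=e^{ix}$. The body becomes $q\mapsto q^3$, the symmetry becomes $q\mapsto-1/q$, and these maps commute. The output $(q-1/q)/2i$ is invariant.

**Example 2.3.** Repeatedly choose between $x:=x^2$ and $x:=x^3$, then return $\cos x$. Let $G=S_2$ act by $x\mapsto-x$. Two related runs hold opposite values until the first squaring, and equal values afterwards.

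To record this, take the invariant to be $\{\pm1\}\times G$, acting on $x$ through the first factor. The generator $g$ enters the loop as $(-1,g)$. Cubing induces the identity homomorphism, and squaring induces $(\epsilon,g)\mapsto(1,g)$. The larger group is necessary: no finite change of coordinates makes $G$ itself an invariant (Appendix B.2).

### 2.3 Why These Repairs Suffice

Conjugating a symmetry along a path gives a partial map on the functions of the state. A loop yields infinitely many such maps. We restrict them to the functions on which all their composites are defined, where they form a group. Its elements over the identity of $G$ measure how the conjugate depends on the path.

We then consider the functions that have a finite orbit under this subgroup. Our main algebraic theorem says that they are finitely generated, apart from roots $e^{v/j}$ for finitely many $v$, like those in Example 2.1. Finally, the program acts on the $v$'s by integer matrices in suitable bases. So a single denominator $j$ serves for all paths.

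## 3 Programs and Symmetry Triples

### 3.1 Expressions

A *real term* is built from variables, rational numbers and $\pi$ using $+,-,\times,/,\exp,\sin,\cos$. A *complex term* may also use $i$, so it can express sin and cos through exp. A term in $x=(x_1,\dots,x_n)$ is *proper* if it is defined at some point of $\mathbb C^n$.

The common domain of finitely many proper terms arises from $\mathbb C^n$ by successively removing zero sets of nonzero holomorphic functions. It is therefore open, dense and connected, and it meets $\mathbb R^n$ in a dense open set. We identify proper terms that agree on their common domain, or equivalently on its real points. They then form a countable field $F_n$, closed under exp and partial derivatives.

Let $\Bbbk=F_0\subseteq\mathbb C$. This field contains all roots of unity. Evaluation at a rational point shows that it is the field of constant functions in $F_n$. The kernel of exp on $F_n$ is $2\pi i\mathbb Z$.

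An *E-subfield* of $F_n$ is a subfield that contains $\Bbbk$ and is closed under exp. We write $\langle S\rangle$ for the E-subfield generated by $S$. It consists of the values of complex terms at tuples from $S$. An *E-embedding* is a field embedding that fixes $\Bbbk$ and commutes with exp.

**Definition 3.1.** A tuple $f\in F_n^m$ is *dominant* if its Jacobian has rank $m$ over $F_n$. The map $f^*:F_m\to F_n$, $u\mapsto u\circ f$, is then called a *substitution*.

A dominant map is open near some point, so $f^*$ is a well-defined E-embedding. By the chain rule, substitutions compose, and they preserve the rank of any family of differentials $du_1,\dots,du_r$.

### 3.2 Programming Model

**Definition 3.2.** A *dominant program* is a finite directed multigraph. Each location $\ell$ has a state space $\mathbb R^{n_\ell}$, and each edge $c:\ell\to\ell'$ carries a dominant tuple $f_c$ of $n_{\ell'}$ real terms in $n_\ell$ variables. There is an entry $\mathsf{in}$ without incoming edges and an exit $\mathsf{out}$ without outgoing edges. Every location lies on a *complete path*, that is, a path from $\mathsf{in}$ to $\mathsf{out}$.

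We write $F_\ell$ for $F_{n_\ell}$. For a path $w$, we write $f_w$ for the composite map and $\sigma_w=f_w^*$. Thus $\sigma_{wc}=\sigma_w\sigma_c$.

An edge may discard variables, and temporaries can be eliminated by substitution. Parameters such as a step size are variables that no edge changes. Read over the reals, the car, Lorenz, AAC and ABC programs of [12] are dominant programs, since their loop counters only select the number of iterations. Their voting and gravity programs use conditionals or absolute values and are not covered.

### 3.3 Symmetry Triples

An *assertion* $(G,a)$ is an action of a finitely presented group on some $\mathbb R^n$. We require that the generators and their inverses act by real terms defined on all of $\mathbb R^n$. These maps are automatically dominant.

**Definition 3.3.** Let $(G,a)$ act on the entry states of $C$, let $(H,b)$ act on its exit states, and let $\varphi:G\to H$ be a homomorphism. The triple $(G,a)\;C\;(H,b)_\varphi$ is *valid* if
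$$f_w\circ a_g=b_{\varphi(g)}\circ f_w$$
for every $g\in G$ and every complete path $w$, wherever both sides are defined.

This is the validity of [12], imposed on every path. Put $\alpha(g)=a_{g^{-1}}^*$ and $\beta(g)=b_{\varphi(g^{-1})}^*$. These are actions of $G$ on $F_{\mathsf{in}}$ and $F_{\mathsf{out}}$, and validity says that
$$\alpha(g)\,\sigma_w=\sigma_w\,\beta(g).\tag{1}$$
It suffices to check (1) on generators of $G$.

## 4 Finiteness for Partial Symmetries

For an invertible command $f$, the transformer $\mathsf{POST}$ sends $a_g$ to $f\circ a_g\circ f^{-1}$. For a dominant command, this conjugate survives as a partial map on functions.

**Definition 4.1.** A *partial symmetry* of $F=F_n$ is a map $\theta=\rho^{-1}\sigma$, where $\sigma,\rho:F\to F_{n'}$ are substitutions. Its domain is $\{u\in F:\sigma u\in\rho F\}$, and its inverse is $\sigma^{-1}\rho$.

Let $\Theta$ be any set of partial symmetries that is closed under inverses. Let $M$ be the set of elements of $F$ on which every finite composite of members of $\Theta$ is defined. Then $M$ is an E-subfield, and $\Theta$ generates a group of E-automorphisms of $M$.

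**Theorem 4.2 (Finiteness).** Let $\Gamma$ be any subgroup of this group, and put
$$D=\{u\in M:\Gamma u\text{ is finite}\},\qquad P=\{u\in M:e^u\in D\}.$$
Then $D$ is an E-subfield, $P$ is a $\mathbb Q$-vector space containing $D$, and $s=\dim_{\mathbb Q}P/D\le n$. For every basis $v=(v_1,\dots,v_s)$ of $P$ modulo $D$:

1. There are $\gamma_1,\dots,\gamma_s\in\Gamma$ and linearly independent $k_1,\dots,k_s\in\mathbb Z^s$ with $\gamma_jv=v+2\pi i\,k_j$.
2. There is a finite set $B\subseteq D$ with $D=\langle B\cup\{e^{v_l/j}:l\le s,\ j\ge1\}\rangle$.

The proof is in Appendix A. Taking $\Gamma$ trivial shows that $M$ itself is finitely generated, however large $\Theta$ is.

**Example 4.3.** Let $\Gamma$ be generated by $x\mapsto x+2\pi$ on $F_1$. Every $e^{ix/j}$ has a finite orbit, but $x$ does not. Here $s=1$, and we can take $v=ix$.

## 5 Completeness and Decidability

### 5.1 Group Actions as Invariants

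**Definition 5.1.** An *annotation* of a triple consists of the following data.

- **(A1)** At each location $\ell$, a finitely generated E-subfield $N_\ell\subseteq F_\ell$, such that $\sigma_cN_{\ell'}\subseteq N_\ell$ for each edge $c:\ell\to\ell'$.
- **(A2)** At each location, a group $G_\ell$ acting on $N_\ell$ by E-automorphisms, with a surjective homomorphism $\mathrm{pr}_\ell:G_\ell\to G$ whose kernel is finite.
- **(A3)** On each edge, a homomorphism $\varphi_c:G_\ell\to G_{\ell'}$ with $\mathrm{pr}_{\ell'}\varphi_c=\mathrm{pr}_\ell$, such that $\gamma\,\sigma_c=\sigma_c\,\varphi_c(\gamma)$ on $N_{\ell'}$ for all $\gamma\in G_\ell$.

At the entry and exit we require $N_\ell=F_\ell$, $G_\ell=G$ and $\mathrm{pr}_\ell=\mathrm{id}$, with the actions $\alpha$ and $\beta$ respectively.

To read this as a program proof, choose a tuple $q_\ell$ generating $N_\ell$, and regard $q_\ell(x)$ as an abstract state. By (A1), each edge induces an assignment on abstract states. By (A2), a finitely presented group acts on abstract states by terms. Condition (A3) is the symmetry triple of the abstract assignment, with homomorphism $\varphi_c$. Relative to the rules of [12], we thus add a change of coordinates and allow each edge its own homomorphism.

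**Theorem 5.2 (Completeness).** A symmetry triple for a dominant program is valid if and only if it has an annotation.

The proof is in Appendix B.1.

### 5.2 Deciding Validity

An algorithm need not verify the group structure of an annotation. The following part of it consists only of identities between terms.

**Definition 5.3.** A *certificate* for $g\in G$ gives each location a tuple $q_\ell$ over $F_\ell$ and a finite set $R_\ell$ of tuples of the same length. It gives each edge $c:\ell\to\ell'$ a tuple $t_c$ of complex terms. We require:

- **(C1)** $q_{\mathsf{in}}$ and $q_{\mathsf{out}}$ are the coordinate tuples, $R_{\mathsf{in}}=\{a_g\}$, and $R_{\mathsf{out}}=\{b_{\varphi(g)}\}$.
- **(C2)** $t_c(q_\ell)$ is proper and equals $q_{\ell'}\circ f_c$.
- **(C3)** For each $r\in R_\ell$, $t_c(r)$ is proper and equals $r'\circ f_c$ for some $r'\in R_{\ell'}$.

**Lemma 5.4.** A triple for a dominant program is valid if and only if each generator of $G$ has a certificate.

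*Proof.* Take a certificate for $g$. We claim that for every path $w$ from $\mathsf{in}$ to $\ell$, some $r\in R_\ell$ satisfies $q_\ell\circ f_w\circ a_g=r\circ f_w$. For the empty path this is (C1). If it holds for $w$, then (C2) and (C3) give
$$q_{\ell'}\circ f_{wc}\circ a_g=t_c(q_\ell\circ f_w\circ a_g)=t_c(r\circ f_w)=r'\circ f_{wc}.$$
At the exit, the claim is the equation of Definition 3.3.

Conversely, take an annotation from Theorem 5.2. Let $q_\ell$ generate $N_\ell$, using the coordinates at the entry and exit. By (A1), there are terms $t_c$ with $\sigma_cq_{\ell'}=t_c(q_\ell)$. Put $R_\ell=\{\gamma q_\ell:\mathrm{pr}_\ell(\gamma)=g^{-1}\}$. This set is finite, and (C1) holds. For such $\gamma$,
$$t_c(\gamma q_\ell)=\gamma\sigma_cq_{\ell'}=\sigma_c\bigl(\varphi_c(\gamma)q_{\ell'}\bigr),$$
which is (C3). ∎

**Lemma 5.5.** With an oracle for the zero test, one can decide whether a term is proper and whether a proper term is zero in $F_n$.

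This is a standard differential-algebraic test (compare [18]). Appendix B.3 gives a proof.

**Theorem 5.6 (Decidability).** Validity of symmetry triples for dominant programs is Turing equivalent to the zero test. In particular, it is decidable if Schanuel's conjecture holds.

*Proof.* Run two searches in parallel. One looks for a certificate for each generator. The other looks for a generator and a complete path that violate (1). Lemma 5.5 checks each candidate, and by Lemma 5.4 exactly one search succeeds. Under Schanuel's conjecture, Richardson's algorithm [16] decides the zero test.

For the reverse reduction, separating real and imaginary parts reduces the zero test to real terms. Given a real constant term $\lambda$, the dominant map $x\mapsto x^2+\lambda x$ is invariant under $x\mapsto-x$ exactly when $\lambda=0$. ∎

### 5.3 The Role of Dominance

**Theorem 5.7.** Validity becomes undecidable if the first edge may initialize two variables to constants. This holds even when the rest of the program is a single dominant loop followed by a dominant output edge, with $G=S_2$ and $H$ trivial. Ordinary Hoare triples with equations as assertions are undecidable for a single dominant loop.

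The proof, in Appendix B.4, uses a known encoding of counter machines.

## 6 Applications

### 6.1 Program Equivalence

**Corollary 6.1.** Take two dominant programs with the same graph and the same entry dimension, and proper real terms $h,h'$ over their exit states. Relative to the zero test, it is decidable whether $h\circ f_w=h'\circ f'_w$ for all complete paths $w$.

*Proof.* Run the programs side by side on independent inputs $x,x'$, carrying two unchanged variables $u,u'$. Return $uh+u'h'+uu'$. This program is dominant. Let $S_2$ swap $(x,u)$ with $(x',u')$, and put $\Delta_w=h\circ f_w-h'\circ f'_w$. The outputs before and after the swap differ by $u\Delta_w(x)-u'\Delta_w(x')$, which vanishes exactly when $\Delta_w=0$. ∎

### 6.2 Differential Forms

Mehta, Gode and Hsu [13] verify numerical integrators using differential forms as assertions. They prove completeness for loop-free commands.

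**Corollary 6.2.** Let $\omega,\omega'$ be $k$-forms on the entry and exit states of a dominant program, with proper real terms as coefficients. Relative to the zero test, it is decidable whether $f_w^*\omega'=\omega$ for all complete paths $w$.

*Proof.* Add $k$ tangent vectors to the state, and let each edge multiply them by its Jacobian. The new Jacobian is block triangular with diagonal blocks of full row rank, so the program remains dominant. Apply Corollary 6.1 to this program with output $\omega'$, and to the program with identity edges and output $\omega$. ∎

### 6.3 Guards

Suppose that a program branches on the signs of real terms. By Corollary 6.1, we can check that each such term is invariant under the generators of $G$ on all paths to its location. If so, related runs take the same branches. Validity of the guard-free triple then implies validity for the guarded program. This test is sound but not complete, because it includes infeasible paths.

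## 7 Related Work

*Symmetry properties.* The triples and the idea of conjugating an action through a command are due to Mehta and Hsu [12]. Kammar and Pretnar [7] give foundations for exploiting symmetries in programs and proofs. Neither paper decides symmetry of loops.

*Algebraic programs.* Müller-Olm and Seidl [14] and Benedikt et al. [4] decide polynomial identities along all paths. Bell and Sun [3] prove identities for sequences generated by rational maps. These methods allow fixed initial states, and they rely on Noetherianity.

Closest to our approach is the work of Clemente et al. [5]. They use symbolic initial values and finite generation of subfields of $\mathbb Q(x)$, in the spirit of Sontag's observation fields [19]. Theorem 4.2 supplies the corresponding finiteness when exponentials are present. In that setting, chains of subfields such as $\langle e^{ix/2^k}\rangle$ no longer stabilize.

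*Transcendental updates.* Kofnov et al. [10] treat sines and exponentials of accumulators by introducing auxiliary variables. This does not apply when a variable is fed back through a sine, as in the AAC flow. For the real exponential alone, descending chains of zero sets terminate [20], but Example 2.1 shows that this fails for the sine. With absolute values, even loop-free identities are undecidable [15].

*Exponential fields.* Our proof uses the theorems of Ax [1] and Rosenlicht [17]. The defect in Appendix A is a relative form of the predimension used by Hrushovski and Zilber, as presented by Kirby [8]. Our treatment of roots follows the Kummer-theoretic ideas of Bays and Zilber [2]. Kirby shows that suitable finitely generated extensions of exponential fields are finitely presented. We need instead to show that a subfield defined by infinitely many conditions is finitely generated up to roots. We do not know of an earlier result of this kind.

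## 8 Conclusion

For guard-free programs with dominant exp-trig updates, every valid symmetry triple has group-action invariants on a finitely generated abstraction of the state. Deciding validity for all paths then requires only the zero test. Two directions remain open.

*Complexity.* Our algorithm is an unbounded search. We have no bound on the size of a certificate or on the length of a shortest counterexample.

*Richer languages.* Logarithms and real roots require reasoning about domains and branches, which our proof does not address. Nor does it cover recursion, or several loops that must run the same number of times.

## References

1. J. Ax. On Schanuel's conjectures. *Ann. of Math.* 93, 1971.
2. M. Bays and B. Zilber. Covers of multiplicative groups of algebraically closed fields of arbitrary characteristic. *Bull. London Math. Soc.* 43, 2011.
3. J. P. Bell and Y. Sun. Dynamical sequences: closure properties and automatic identity proving. arXiv:2602.07576.
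4. M. Benedikt, T. Duff, A. Sharad and J. Worrell. Polynomial automata: zeroness and applications. LICS 2017.
5. L. Clemente, M. Donten-Bury, F. Mazowiecki and M. Pilipczuk. On rational recursive sequences. STACS 2023.
6. J. H. Conway. Unpredictable iterations. *Proc. Number Theory Conference*, Boulder, 1972.
7. O. Kammar and M. Pretnar. Mathematical foundations for symmetric programming and reasoning. arXiv:2611.17106.
8. J. Kirby. Finitely presented exponential fields. *Algebra Number Theory* 7, 2013.
9. P. Koiran and C. Moore. Closed-form analytic maps in one and two dimensions can simulate universal Turing machines. *Theoret. Comput. Sci.* 210, 1999.
10. A. Kofnov, M. Moosbrugger, M. Stankovič, E. Bartocci and E. Bura. Exact and approximate moment derivation for probabilistic loops with non-polynomial assignments. arXiv:2306.07072.
11. W. M. Lawton. Joint distribution of leftmost digits in positional notation and Schanuel's conjecture. arXiv:2603.03110.
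12. V. Mehta and J. Hsu. A Hoare logic for symmetry properties. *Proc. ACM Program. Lang.* 9 (OOPSLA2), 2025.
13. V. Mehta, I. Gode and J. Hsu. A SymPL program logic for geometric numerical integrators. *Proc. ACM Program. Lang.* 11 (POPL), 2027.
14. M. Müller-Olm and H. Seidl. Computing polynomial program invariants. *Inform. Process. Lett.* 91, 2004.
15. D. Richardson. Some undecidable problems involving elementary functions of a real variable. *J. Symbolic Logic* 33, 1968.
16. D. Richardson. How to recognize zero. *J. Symbolic Comput.* 24, 1997.
17. M. Rosenlicht. On Liouville's theory of elementary functions. *Pacific J. Math.* 65, 1976.
18. J. Shackell. Zero-equivalence in function fields defined by algebraic differential equations. *Trans. Amer. Math. Soc.* 336, 1993.
19. E. D. Sontag. *Polynomial Response Maps.* Springer, 1979.
20. J.-C. Tougeron. Algèbres analytiques topologiquement noethériennes. Théorie de Khovanskii. *Ann. Inst. Fourier* 41, 1991.

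## A Appendix for Section 4

### A.1 Tools

Fix $F=F_n$ with coordinates $x$. All subfields below contain $\Bbbk$, and td denotes transcendence degree. For a subfield $A$, put
$$\operatorname{Log}A=\{t\in F:e^t\in A\},\qquad \Lambda(A)=\{t\in F:e^t\text{ is algebraic over }A\}.$$
The first is an additive group, and the second is a $\mathbb Q$-vector space.

A subfield is *differential* if it is stable under some $F$-basis of the space of derivations $\sum_jF\,\partial/\partial x_j$. The common constants of such a basis are $\Bbbk$. We use the following results.

**(Ax)** [1, Theorem 3]. If $t_1,\dots,t_k\in F$ are $\mathbb Q$-linearly independent modulo $\Bbbk$, then
$$\operatorname{td}\bigl(\Bbbk(t,e^t)/\Bbbk\bigr)\ge k+\operatorname{rank}(dt_1,\dots,dt_k).$$

**(R1)** [17, Theorem 1]. Let $D$ be a differential subfield, and let $\delta:F\to\Omega_{F/D}$ be the Kähler differential. If $\operatorname{td}(D(t,e^t)/D)<k$ for $t_1,\dots,t_k\in F$, then the $k$ elements $\delta t_j-\delta(e^{t_j})/e^{t_j}$ are linearly dependent over $\Bbbk$.

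**(R2)** [17, Proposition 4]. Suppose that $\delta u+\sum_h\lambda_h\,\delta y_h/y_h=0$ in $\Omega_{F/D}$, where the $\lambda_h\in\Bbbk$ are $\mathbb Q$-linearly independent. Then $u$ and all $y_h$ are algebraic over $D$.

**(Free)** Let $L/A_0$ be a finitely generated field extension, and let $A$ be the algebraic closure of $A_0$ in $L$. Then $A/A_0$ is finite. The group $L^\times/A^\times$ is free abelian, since it embeds in the divisor group of a normal projective model. Hence its subgroups of finite rank are finitely generated.

A *tower* over $L_0$ is a finite chain $L_j=L_{j-1}(e^{t_j})$ with $t_j\in L_{j-1}$. We call the $t_j$ its *exponents*. Every tower over $L_0$ can be continued so that any given finite subset of $\langle L_0\rangle$ appears among its exponents.

**Lemma A.1.** Let $L_0\subseteq\dots\subseteq L_J$ be a tower. Let $V_0$ be a $\mathbb Q$-subspace of $\mathbb Q\operatorname{Log}L_0$, and put $V_j=V_{j-1}+\mathbb Qt_j$. Suppose that for each $j$, either $t_j\in V_{j-1}$ or $e^{t_j}$ is transcendental over $L_{j-1}$. Then for $0\le j\le J$,
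$$V_J\cap\operatorname{Log}L_j=(V_0\cap\operatorname{Log}L_0)+\mathbb Zt_1+\dots+\mathbb Zt_j.$$

*Proof.* Only the inclusion from left to right needs proof. Note that $V_j\subseteq\mathbb Q\operatorname{Log}L_j$. Let $y\in V_J\cap\operatorname{Log}L_j$.

First we show that $y\in V_j$. If $J>j$, write $y=y'+rt_J$ with $y'\in V_{J-1}$. Then $e^{rt_J}$ is algebraic over $L_{J-1}$, so $r=0$ or $t_J\in V_{J-1}$. Thus $y\in V_{J-1}$, and we repeat. This also settles the case $j=0$.

For $j>0$, put $t=t_j$ and $L=L_{j-1}$. By induction, it suffices to find $k\in\mathbb Z$ with $e^{y-kt}\in L$.

Suppose that $e^t$ is transcendental over $L$. Since $y\in V_j$, we have $(e^y)^m=a(e^t)^h$ for some $a\in L$, $m\ge1$ and $h\in\mathbb Z$. Comparing orders at $e^t=0$ shows that $k=h/m$ is an integer. Then $e^{y-kt}\in L(e^t)$ is algebraic over $L$, so it lies in $L$.

Suppose instead that $t\in V_{j-1}$. Then both $e^t$ and $e^y$ have a power in $L$. Since $L$ contains all roots of unity, $L(e^t)/L$ is cyclic of some degree $d$. A generator multiplies $e^t$ by a primitive $d$-th root of unity $\xi$, and it multiplies $e^y$ by some $\xi^k$. It therefore fixes $e^{y-kt}$. ∎

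### A.2 The Image of One Substitution

**Lemma A.2.** Let $z\in F^m$ be dominant and let $E=\langle z\rangle$.

- (a) If $y\in F$ and both $y$ and $e^y$ are algebraic over $E$, then $y\in E$.
- (b) $\dim_{\mathbb Q}\Lambda(E)/E\le m$.
- (c) If $A\subseteq F$ is a finite extension of $E$, then $(\operatorname{Log}A)/E$ is a finitely generated group.

*Proof.* Call a tower over $\Bbbk(z)$ a *$z$-tower* if its first exponents are $z_1,\dots,z_m$. Let $K$ be its top field, and let $V$ be the $\mathbb Q$-span of $\Bbbk$ and its exponents. Then $\operatorname{td}(K/\Bbbk)\le m+\dim V/\Bbbk$. If $y\notin V$, applying (Ax) to $y$ and a basis of $V/\Bbbk$ gives transcendence degree at least $m+\dim V/\Bbbk+1$. Hence
$$y\text{ and }e^y\text{ algebraic over }K\implies y\in V.\tag{2}$$
This proves (a).

For (b), let $y_1,\dots,y_s\in\Lambda(E)$ be linearly independent modulo $E$. Choose a $z$-tower such that all $e^{y_l}$ are algebraic over $K$. Choose an $x$-tower, with top field $K'$, whose span $V'$ contains $V$ and the $y_l$. Take a basis of $V'/\Bbbk$ that contains a basis of $V/\Bbbk$ and the $y_l$. Every element of $K'$ is algebraic over the field generated by $\Bbbk$, $x$, $z$ and the exponentials of the basis elements other than the $y_l$. Together with (Ax), this gives
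$$n+\dim V'/\Bbbk\le\operatorname{td}(K'/\Bbbk)\le n+m+\dim V'/\Bbbk-s.$$
So $s\le m$.

For (c), write $A=E(a)$. By (b), some $y_1,\dots,y_s\in\operatorname{Log}A$ satisfy $\operatorname{Log}A\subseteq E+\sum_l\mathbb Qy_l$. Choose a $z$-tower such that $a$ is algebraic over $K$ and all $e^{y_l}$ lie in $L_0=K(a)$. Put $V_0=V+\sum_l\mathbb Qy_l$.

Each continuation $K_j$ of the $z$-tower gives a tower $L_j=K_j(a)$ over $L_0$. By (2), it satisfies the hypothesis of Lemma A.1. Every element of $\operatorname{Log}A$ is congruent modulo $E$ to some $y\in V_0$, and $e^y$ lies in some such $L_j$. Hence
$$\operatorname{Log}A=(V_0\cap\operatorname{Log}L_0)+E.$$
The group $(V_0\cap\operatorname{Log}L_0)/\Bbbk$ has finite rank, and exp embeds it in $L_0^\times/\Bbbk^\times$. An element of $F$ that is algebraic over $\Bbbk$ is constant, so it lies in $\Bbbk$. Now (Free) applies. ∎

### A.3 A Criterion for Finite Generation

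Let $D$ be a differential E-subfield, and put $\Lambda=\Lambda(D)$. Consider a tower over $D(x)$ with top field $L$. Let $k$ be the dimension of the $\mathbb Q$-span of its exponents modulo $\Lambda$. The *defect* of the tower is $\operatorname{td}(L/D)-k$.

**Lemma A.3.** The defect lies between $\operatorname{td}(D(\Lambda\cap L)/D)$ and $n$. In particular, it is nonnegative, and $\operatorname{td}(D(\Lambda)/D)\le n$.

*Proof.* Choose exponents $t_1,\dots,t_k$ that form a basis of this span modulo $\Lambda$. Then $L$ is algebraic over $D(x,e^{t_1},\dots,e^{t_k})$, which gives the upper bound.

Let $y_1,\dots,y_s\in\Lambda\cap L$ be algebraically independent over $D$, and suppose that $\operatorname{td}(L/D)<s+k$. Apply (R1) to the $y_l$ and $t_j$. Since $\delta(e^{y_l})=0$, we obtain a nontrivial relation over $\Bbbk$:
$$\delta\Bigl(\sum_l b_ly_l+\sum_jc_jt_j\Bigr)-\sum_jc_j\frac{\delta(e^{t_j})}{e^{t_j}}=0.$$
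Write $c_j=\sum_hm_{jh}\lambda_h$, with $m_{jh}\in\mathbb Z$ and with $\lambda_h\in\Bbbk$ linearly independent over $\mathbb Q$. By (R2), each $\sum_jm_{jh}t_j$ lies in $\Lambda$. So all $c_j$ vanish. Then $\sum_lb_ly_l$ is algebraic over $D$, so all $b_l$ vanish, a contradiction.

The last assertion follows because every finite subset of $\Lambda$ lies in some tower. ∎

**Proposition A.4.** Let $D$ be a differential E-subfield, and let $P$ be a $\mathbb Q$-space with $D\subseteq P\subseteq\operatorname{Log}D$. Assume:

- (i) $\Lambda/D$ has finite dimension.
- (ii) $(\operatorname{Log}A)/P$ is finitely generated for every finite extension $A\subseteq F$ of $D$.

Let $v$ be a basis of $P$ modulo $D$, and let $\mathbb Qv$ denote its span. Then $D=\langle B\cup e^{\mathbb Qv}\rangle$ for some finite $B\subseteq D$.

*Proof.* *Step 1: a tower of least defect.* Among the towers over $D(x)$ whose exponents, together with $D$, span a space containing $\Lambda$, choose one of least defect. Call its top field $L_0$ and this span $V_0$. Then $V_0\subseteq L_0$ and $V_0\subseteq\mathbb Q\operatorname{Log}L_0$.

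Consider any continuation $L_j=L_{j-1}(e^{t_j})$, with $V_j$ as in Lemma A.1. No step increases the defect. A step with $t_j\notin V_{j-1}$ and $e^{t_j}$ algebraic over $L_{j-1}$ would decrease it. So the hypothesis of Lemma A.1 holds for every continuation.

If $y\in\operatorname{Log}L_j$, continue the tower until $y$ is an exponent $t_J$ with $J>j$. That step is algebraic, so $y\in V_{J-1}$. Lemma A.1 now gives
$$\operatorname{Log}L_0\subseteq V_0,\qquad\operatorname{Log}L_j=\operatorname{Log}L_0+\mathbb Zt_1+\dots+\mathbb Zt_j.\tag{3}$$

*Step 2: choosing $B$.* Let $A$ be the algebraic closure of $D$ in $L_0$. By (3), the group $\operatorname{Log}L_0/\operatorname{Log}A$ has finite rank. It embeds in $L_0^\times/A^\times$, so it is finitely generated by (Free). By (ii), there is then a finite tuple $y$ from $\operatorname{Log}L_0$ with
$$\operatorname{Log}L_0=U_0+D,\qquad U_0=\mathbb Zy+\mathbb Qv.$$

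Choose a finite tuple $p$ that includes $x,v,y,e^y$ and satisfies $L_0=D(p)$. Take finitely many generators of the ideal of polynomial relations of $p$ over $D$, and let $B$ be the set of their coefficients. Put
$$N=\langle B\cup e^{\mathbb Qv}\rangle\subseteq D,\qquad K_0=N(p).$$
The ideal of $p$ is defined over $N$, so $K_0$ and $D$ are linearly disjoint over $N$. Also, $K_0$ contains both $U_0$ and $e^{U_0}$.

*Step 3: propagating disjointness.* Take any tower $K_j=K_{j-1}(e^{t_j})$ over $K_0$. Put $L_j=DK_j$ and $U_j=U_{j-1}+\mathbb Zt_j$. Then $K_j$ contains $U_j$ and $e^{U_j}$, and $\operatorname{Log}L_j=U_j+D$ by (3).

We show by induction that $K_j$ and $D$ are linearly disjoint over $N$. By transitivity, it suffices to show that $K_j$ and $L_{j-1}$ are linearly disjoint over $K_{j-1}$. This is clear if $e^{t_j}$ is transcendental over $L_{j-1}$.

Otherwise $t_j\in V_{j-1}$, so $e^{dt_j}\in L_{j-1}$ for some least $d\ge1$. By Kummer theory, $Y^d-e^{dt_j}$ is the minimal polynomial of $e^{t_j}$ over $L_{j-1}$. Write $dt_j=u+u'$ with $u\in U_{j-1}$ and $u'\in D$. By the induction hypothesis, $u'\in K_{j-1}\cap D=N$. Since $N$ is closed under exp, we get $e^{dt_j}\in K_{j-1}$. The minimal polynomial is thus defined over $K_{j-1}$, which proves the step.

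Every element of $D$ lies in some such $K_j$, because $\langle K_0\rangle=F$. As $K_j\cap D=N$, we conclude that $D=N$. ∎

### A.4 Proof of Theorem 4.2

Call a finite composite $\zeta$ of members of $\Theta$ a *word*. Its domain is an E-subfield, on which $\zeta$ is an E-embedding.

The set $D$ is clearly an E-subfield. An element of $M$ that is algebraic over $D$ has a finite orbit, so it lies in $D$. With $\Lambda=\Lambda(D)$, it follows that $P=\Lambda\cap M$. Thus $P$ is a $\mathbb Q$-space with $D\subseteq P\subseteq\operatorname{Log}D$. We verify the hypotheses of Proposition A.4.

*Step 1: $D$ is differential.* Let $\theta=\rho^{-1}\sigma\in\Theta$. Suppose that $u,z_1,\dots,z_r\in\operatorname{dom}\theta$, that the $dz_j$ are independent, and that $du=\sum_ja_j\,dz_j$ with $a_j\in F$.

Substitutions preserve ranks of differentials. So the $d(\theta z_j)$ are independent, and $d(\theta u)=\sum_ja'_j\,d(\theta z_j)$ for some $a'_j\in F$. Applying $\sigma$ to the first relation and $\rho$ to the second gives $\sigma a_j=\rho a'_j$. Hence $a_j\in\operatorname{dom}\theta$ and $\theta a_j=a'_j$. By iteration, if $u$ and the $z_j$ lie in $M$, then so do the $a_j$. Moreover, any $\gamma\in\Gamma$ that fixes $u$ and the $z_j$ also fixes the $a_j$.

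Now choose $z_1,\dots,z_r\in D$ with independent differentials and $r$ maximal. Extend these differentials to a basis using some of the $dx_j$. By what we have just shown, the dual derivations map $D$ into $D$. So $D$ is differential, and Lemma A.3 gives $\operatorname{td}(D(\Lambda)/D)\le n$.

*Step 2: the space $P/D$.* Let $v_1,\dots,v_s\in P$ be linearly independent modulo $D$. The subgroup $\Gamma_1$ fixing all $e^{v_l}$ has finite index in $\Gamma$. The map $\gamma\mapsto(\gamma v-v)/2\pi i$ is a homomorphism $\Gamma_1\to\mathbb Z^s$. Its image has rank $s$, since otherwise a nonzero integer combination of the $v_l$ would be fixed by $\Gamma_1$ and so lie in $D$. This proves part 1.

Suppose that a polynomial over $D$ vanishes at $v$. The subgroup of $\Gamma_1$ fixing its coefficients has finite index. So the polynomial vanishes at $v+2\pi i\,k$ for all $k$ in a lattice of rank $s$, and it must be zero. Thus the $v_l$ are algebraically independent over $D$, and Step 1 gives $s\le n$.

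*Step 3: finitely many words define $P$.* An *initial part* of a word is a composite of the factors applied first. For a finite set $W$ of words closed under initial parts, put
$$\Lambda_W=\Lambda\cap\bigcap_{\zeta\in W}\operatorname{dom}\zeta.$$
Choose $W$, containing the empty word, so that $\operatorname{td}(D(\Lambda_W)/D)$ is least. This degree is finite by Step 1. We claim that $\Lambda_W=P$. It suffices to show, by induction on length, that every word is defined on $\Lambda_W$.

Suppose that $\zeta$ is defined on $\Lambda_W$, and let $\theta=\rho^{-1}\sigma\in\Theta$. Obtain $W'$ from $W$ by adding $\theta\zeta$ and its initial parts. Let $u\in\Lambda_W$. By minimality, $u$ is algebraic over $D(\Lambda_{W'})$, and so is $e^u$. This field lies in $\operatorname{dom}\theta\zeta$, so $\sigma\zeta$ maps it into $\rho F$. Therefore $\sigma\zeta u$ and its exponential are algebraic over $\rho F$. Lemma A.2(a), applied in the target field of $\rho$, gives $\sigma\zeta u\in\rho F$. So $u\in\operatorname{dom}\theta\zeta$, as required.

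*Step 4: hypotheses (i) and (ii).* List $W$ by increasing length as $\zeta_0,\dots,\zeta_J$. Let $\Lambda_j$ be the subspace of $\Lambda$ on which $\zeta_0,\dots,\zeta_j$ are all defined. Then $\Lambda_0=\Lambda$ and $\Lambda_J=P$.

For $j\ge1$, write $\zeta_j=\rho^{-1}\sigma\zeta$, where $\zeta$ occurs earlier in the list. Since $\sigma\zeta D\subseteq\rho F$, the map $\sigma\zeta$ induces an injection
$$\Lambda_{j-1}/\Lambda_j\hookrightarrow\Lambda(\rho F)/\rho F.$$
The target has finite dimension by Lemma A.2(b). With Step 2, this proves (i).

Let $A\subseteq F$ be a finite extension of $D$. The compositum $A'$ of $\rho F$ and $\sigma\zeta(A\cap\operatorname{dom}\zeta)$ is finite over $\rho F$. The same map induces an injection
$$(\Lambda_{j-1}\cap\operatorname{Log}A)/(\Lambda_j\cap\operatorname{Log}A)\hookrightarrow(\operatorname{Log}A')/\rho F.$$
The target is finitely generated by Lemma A.2(c). Since $P\subseteq\operatorname{Log}A\subseteq\Lambda$, this proves (ii). Proposition A.4 now gives part 2. ∎

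## B Appendix for Section 5

### B.1 Proof of Theorem 5.2

Composing (A3) along a complete path gives (1), so an annotated triple is valid. Conversely, assume that the triple is valid.

*Step 1: a group at each location.* For a path $w$ from $\mathsf{in}$ to $\ell$ and for $g\in G$, put
$$\theta_{w,g}=\sigma_w^{-1}\,\alpha(g)\,\sigma_w.$$
This is a partial symmetry of $F_\ell$ with inverse $\theta_{w,g^{-1}}$. Let $M_\ell$ be the field on which all composites of these maps are defined. Let $\widehat G_\ell\le\operatorname{Aut}(M_\ell)\times G$ be generated by the pairs $(\theta_{w,g},g)$. It projects onto $G$, and we denote the kernel by $\Gamma_\ell$.

Apply Theorem 4.2 to $\Gamma_\ell$ to obtain $D_\ell$ and $P_\ell$. Both are stable under $\widehat G_\ell$, because $\Gamma_\ell$ is normal.

At the entry, $\theta_{w,g}=\alpha(g)$. At the exit, (1) gives $\theta_{w,g}=\beta(g)$ for every $w$. At both locations, therefore, $\widehat G_\ell=G$ and $D_\ell=P_\ell=F_\ell$.

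*Step 2: a homomorphism on each edge.* Let $c:\ell\to\ell'$. From $\sigma_{wc}=\sigma_w\sigma_c$ we get
$$\theta_{w,g}\,\sigma_cu=\sigma_c\,\theta_{wc,g}u\qquad\text{for }u\in\operatorname{dom}\theta_{wc,g},$$
and in particular the left side is defined. Iterating gives $\sigma_cM_{\ell'}\subseteq M_\ell$.

Since $\sigma_c$ is injective, every relation among the pairs $(\theta_{w,g},g)$ also holds among the pairs $(\theta_{wc,g},g)$. We obtain a homomorphism $\widehat\varphi_c:\widehat G_\ell\to\widehat G_{\ell'}$ that commutes with the projections to $G$ and satisfies
$$\gamma\,\sigma_c=\sigma_c\,\widehat\varphi_c(\gamma)\quad\text{on }M_{\ell'}.\tag{4}$$
It maps $\Gamma_\ell$ into $\Gamma_{\ell'}$. Hence $\sigma_cD_{\ell'}\subseteq D_\ell$ and $\sigma_cP_{\ell'}\subseteq P_\ell$.

*Step 3: invariant lattices.* At each location, choose a provisional basis $v$ of $P_\ell$ modulo $D_\ell$. The exponentials $e^v$ have finite orbits. So there is one integer $\kappa\ge1$ such that, at every location, $\gamma^\kappa$ fixes $e^v$ for all $\gamma\in\Gamma_\ell$. Put
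$$Z_\ell=\{u\in P_\ell:\gamma^\kappa u-u\in2\pi i\mathbb Z\text{ for all }\gamma\in\Gamma_\ell\}.$$
This group contains $v$. It is stable under $\widehat G_\ell$ by normality, and $\sigma_cZ_{\ell'}\subseteq Z_\ell$ by (4).

We claim that its image in $P_\ell/D_\ell$ is finitely generated. Take $\gamma_j$ and $k_j$ from Theorem 4.2(1). Let $u=r\cdot v+u'\in Z_\ell$, with $r\in\mathbb Q^s$ and $u'\in D_\ell$. Then $\gamma_j^\kappa u'-u'$ is a constant. This constant is zero, because $u'$ has a finite orbit. Thus $\kappa\,r\cdot k_j\in\mathbb Z$ for all $j$. The $k_j$ are independent, so the denominators of $r$ are bounded, which proves the claim.

Choose $v_\ell\subseteq Z_\ell$ mapping to a $\mathbb Z$-basis of this image. It is again a $\mathbb Q$-basis of $P_\ell$ modulo $D_\ell$. By Theorem 4.2(2), there is a finite tuple $B_\ell$ such that $D_\ell$ is the union of the fields
$$N_\ell^{(j)}=\langle B_\ell,\ e^{v_\ell/j}\rangle.$$
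These fields increase with $j$ under divisibility. At the entry and exit, we take $B_\ell$ to be the coordinates.

*Step 4: one denominator suffices.* Form a finite list of maps consisting of:

- every $\sigma_c$;
- at each location, one lift to $\widehat G_\ell$ of each generator of $G$ and of its inverse;
- at each location, one $\gamma\in\Gamma_\ell$ for each of the finitely many values of $(\gamma B_\ell,\gamma e^{v_\ell})$.

Each listed map $\tau$ sends $D_{\ell'}$ into $D_\ell$ and $Z_{\ell'}$ into $Z_\ell$, where $\ell'=\ell$ if $\tau$ is a group element. Therefore
$$\tau v_{\ell'}=A_\tau v_\ell+u_\tau$$
for an integer matrix $A_\tau$ and a tuple $u_\tau$ from $D_\ell$.

Choose one $j$ such that all the $\tau B_{\ell'}$ and $u_\tau$ lie in the corresponding $N_\ell^{(j)}$, and put $N_\ell=N_\ell^{(j)}$. Since $A_\tau$ is integral, the entries of
$$\tau\bigl(e^{v_{\ell'}/j}\bigr)=e^{A_\tau v_\ell/j}\,e^{u_\tau/j}$$
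lie in $N_\ell$. So $\tau N_{\ell'}\subseteq N_\ell$ for every listed $\tau$. This gives (A1).

Any $\gamma\in\Gamma_\ell$ agrees with a listed element on $B_\ell$ and $e^{v_\ell}$. It then agrees with that element on $e^{v_\ell/j}$ up to roots of unity, so it preserves $N_\ell$. Every element of $\widehat G_\ell$ is a product of listed lifts and an element of $\Gamma_\ell$. Hence $\widehat G_\ell$ acts on $N_\ell$.

Let $G_\ell$ be the image of $\widehat G_\ell$ in $\operatorname{Aut}(N_\ell)\times G$. The kernel of $G_\ell\to G$ is finite, since $N_\ell$ is generated by finitely many elements with finite $\Gamma_\ell$-orbits. This gives (A2). By (4) and (A1), each $\widehat\varphi_c$ descends to a homomorphism $G_\ell\to G_{\ell'}$ satisfying (A3). Step 1 gives the conditions at the entry and exit. ∎

### B.2 The Finite Extension Is Necessary

Model Example 2.3 by an identity edge into one loop location, two self-loops, and an output edge. Suppose that it has an annotation whose group at the loop location is $G$, and let $N$ be the field there.

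The entry edge forces $g$ to act on $N$ by $x\mapsto-x$. Applying (A3) to the squaring edge gives $u(x^2)=u(-x^2)$ for all $u\in N$. So $N$ consists of even functions. By (A1), it contains $\cos(x^{3^k})$ for every $k$.

Put the generators of $N$ in an $x$-tower with span $V$, as in Lemma A.2. Continuing this tower with exponents from $N$ reaches any element of $N$. By (2), $ix^{3^k}\in V+N$ for every $k$. Taking odd parts puts all the $ix^{3^k}$ in one finite-dimensional $\mathbb Q$-space, which is impossible. ∎

### B.3 Proof of Lemma 5.5

By induction on terms, we may assume that all denominators have been found to be nonzero. Introduce an indeterminate $y$ for each subterm $e^t$ and for each reciprocal $1/t$. The given term becomes a polynomial $u$ over $\Bbbk$. The partial derivatives lift to this polynomial ring by the rules $\partial y=y\,\partial t$ and $\partial y=-y^2\,\partial t$, respectively.

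Let $I_k$ be the ideal generated by the derivatives of $u$ of order at most $k$. Relative to the oracle, $\Bbbk$ is a computable field. So Gröbner bases find a $k$ with $I_k=I_{k+1}$, and this ideal contains all derivatives of $u$.

Search for a rational point in the domain of the term. By analyticity, the term is zero exactly when the generators of $I_k$ evaluate to zero at this point. ∎

### B.4 Proof of Theorem 5.7

We use the arithmetic encoding of Conway [6], made analytic as by Koiran and Moore [9]. Take a two-counter machine whose states are integers, with initial state $p_0$ and an absorbing halting state $h$. Encode its counters as $y=2^{c_1}3^{c_2}$. In state $s$, when $y\equiv j\pmod 6$, a step multiplies $y$ by a rational number $r_{s,j}$ and moves to a state $p_{s,j}$.

Let $L_s$ be the Lagrange polynomial that is $1$ at the state $s$ and $0$ at the other states. Put
$$\chi_j(y)=\frac16\sum_{k=0}^5\cos\frac{\pi k(y-j)}3 .$$
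On integers, $\chi_j$ is the indicator of $y\equiv j\pmod 6$. Let the loop body be the simultaneous assignment
$$y:=\sum_{s,j}L_s(p)\chi_j(y)\,r_{s,j}\,y+\lambda\sin\pi y,\qquad p:=\sum_{s,j}L_s(p)\chi_j(y)\,p_{s,j}+\lambda\sin\pi p.$$
On encoded configurations, it performs one machine step for any $\lambda$. Its Jacobian at the origin is $J+\lambda\pi I$ for a matrix $J$ that does not depend on $\lambda$. Computing an integer $\lambda>\lVert J\rVert$ makes the body dominant.

The Hoare triple with pre-condition $y=1\wedge p=p_0$ and post-condition $L_h(p)=0$ holds for all numbers of iterations exactly when the machine never halts. This proves the assertion about Hoare triples.

For symmetry triples, take an input $z$ that is never changed, and let $S_2$ act by $z\mapsto-z$. Initialize $(y,p):=(1,p_0)$, run the loop, and return $z^2+L_h(p)z$. Only the initialization fails to be dominant. The output is invariant on all paths exactly when the machine never halts. ∎
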